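\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dN}{d^{\cap}_{\mathrm N}}
\newcommand{\dDS}{d^{\cap}_{\mathrm{DS}}}
\newcommand{\mone}{m^{\mathrm{one}}}
\DeclareMathOperator{\err}{err}

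\title{Learning from One of Several Correct Answers:\\ A Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each input has at most $\ell$ correct labels out of $k$, and that a training example shows only one of them. Hanneke, Mansouri, Pour, Shaeiri and Wang proved that a class is PAC learnable from such \emph{demonstrations} exactly when the intersections of at most $\ell+1$ of its hypotheses are learnable from full label sets. Equivalently, these intersections have finite generalized Natarajan dimension $d$, and then $\widetilde O_\ell((d+1)\eps^{-\ell})$ demonstrations are enough.

We give a short, self-contained proof of this theorem. The original argument builds an online learner, turns its runs into a cover, and obtains predictions from the minimax theorem. We replace the first two steps by one minimization, and the third by a greedy procedure that cycles through labels. The resulting bound,
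$O_\ell\bigl((d+1)\eps^{-\ell}\log\frac{2k}{\eps}\log\frac2\eps\log\frac2\delta\bigr)$,
is slightly stronger than the original one. The same learner gives the reduction for countable label spaces without a compactness argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

In multiclass classification with finitely many labels, one combinatorial parameter decides whether a class can be learned \cite{natarajan1989}. There, a training example settles everything about its input: one label is right and all others are wrong. This is no longer so when a question has several acceptable answers. A worked solution shows one of them, and the learner is never told which other answers would have been accepted \cite{joshi2026}.

Hanneke, Mansouri, Pour, Shaeiri and Wang \cite{hmpsw2026} determined when such data suffice for PAC learning. The criterion concerns the intersections of a bounded number of hypotheses, and its sufficiency is the main technical result of their paper. We show that this result, including its rate, follows from two short counting lemmas.

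\subsection{The Learning Model}\label{sec:model}

Fix an integer $\ell\ge1$ and nonempty countable sets $\X$ of inputs and $\Y$ of labels. (Remark~\ref{rem:borel} covers standard Borel $\X$.) Let $\cA$ be the family of nonempty subsets of $\Y$ with at most $\ell$ elements. A \emph{hypothesis} is a partial function $h$ from $\X$ to $\cA$, and a \emph{class} is a set of hypotheses. Given a target $h^\star$ and a distribution $P$ on its domain, the \emph{error} of a predictor $f:\X\to\Y$ is $\Pr_{x\sim P}[f(x)\notin h^\star(x)]$.

Training examples are independent and identically distributed, with inputs drawn from $P$. A \emph{full-set} example is $(x,h^\star(x))$. A \emph{demonstration} is a pair $(x,y)$ with $y\in h^\star(x)$, where the law of $y$ given $x$ is arbitrary and unknown. A class $\cH$ is \emph{PAC learnable} from either kind of example if, for all $\eps,\delta\in(0,1)$, some learner with a fixed finite sample size attains error at most $\eps$ with probability at least $1-\delta$, for every $h^\star\in\cH$ and every admissible law of the examples. Learners may be randomized. For demonstrations, the least such sample size is $\mone_\cH(\eps,\delta)$.

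The \emph{intersection class} $\cI=\cI_{\ell+1}(\cH)$ consists of the maps $x\mapsto h_0(x)\cap\cdots\cap h_\ell(x)$, where $h_0,\ldots,h_\ell\in\cH$ need not be distinct. Each map may be restricted to any set of inputs on which it is defined and nonempty.

\subsection{Main Results}\label{sec:results}

The generalized Natarajan dimension $\dN$ and the joint DS dimension $\dDS$ of \cite{hmpsw2026} are recalled in Section~\ref{sec:prelim}.

\begin{atheorem}[Finite label spaces]\label{thm:finite}
Let $k=|\Y|<\infty$. For every class $\cH$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\cH$ is PAC learnable from demonstrations;
\item $\cI$ is PAC learnable from full sets;
\item $\dN(\cI)<\infty$;
\item $\dDS(\cI)<\infty$.
\end{enumerate}
When they hold, with $d=\dN(\cI)$,
\begin{equation}\label{eq:rate}
\mone_\cH(\eps,\delta)=O_\ell\Bigl(\frac{d+1}{\eps^\ell}\,\log\frac{2k}{\eps}\,\log\frac2\eps\,\log\frac2\delta\Bigr).
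\end{equation}
\end{atheorem}

This contains Theorem~B of \cite{hmpsw2026}, which has $\log^2((d+2)(k+1)/\eps)$ in place of the first two logarithms. The bound \eqref{eq:rate} is linear in $d+1$ and has one factor $\log k$ instead of two. The exponent $\ell$ is optimal \cite[Theorem~C]{hmpsw2026}.

Our learner also recovers the reduction of \cite[Section~13]{hmpsw2026} for infinitely many labels, with the same rate.

\begin{atheorem}[Countable label spaces]\label{thm:countable}
For countable $\Y$, conditions \textup{(i)} and \textup{(ii)} remain equivalent. If some learner for $\cI$ has expected error at most $\alpha<1/(\ell+1)$ from $M\ge1$ full-set examples, for every target and distribution, then
\[
\mone_\cH(\eps,\delta)=O_{\ell,\alpha}\Bigl(\frac{M}{\eps^\ell}\,\log^2\frac2\eps\,\log\frac2\delta\Bigr).
\]
\end{atheorem}

The proofs use no result of \cite{hmpsw2026}, and no tool beyond elementary counting and the inequalities of Markov and Hoeffding. We do not revisit the results of that paper on the packed and disjoint-neighbor dimensions or on agnostic learning.

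\subsection{Organization}

Sections~\ref{sec:related}--\ref{sec:conclusion} cover earlier work, the ideas of the proof, and an open problem. After the definitions in Section~\ref{sec:prelim}, Theorem~\ref{thm:finite} is proved in Sections~\ref{sec:lemmas}--\ref{sec:finite}. Section~\ref{sec:countable} is needed only for Theorem~\ref{thm:countable}.

\section{Related Work}\label{sec:related}

\paragraph{The original proof.}
The only earlier proof that we know is that of \cite{hmpsw2026}. It has three stages. The first designs a transductive online learner for full sets, bounds its mistakes by counting shattered products, and simulates all its possible runs to obtain a finite cover of $\cI$ (Sections~7.1--7.2 there). The second uses this cover and a random half of the sample to screen the candidate hypotheses. The third finds randomized predictions that suit all surviving candidates. It sets up a zero-sum game, bounds the best response by drawing $\ell+1$ independent candidates and applying Jensen's inequality, and invokes the minimax theorem, together with compactness when there are infinitely many patterns (Section~9 there).

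Lemma~\ref{lem:rotation} below replaces the whole third stage by a different, direct argument. Lemma~\ref{lem:split} replaces the first. It still counts shattered products, but it constructs no full-set learner, no predictor and no cover. The screening idea of the second stage is theirs, and we keep it. The routine parts, namely the plurality vote and the necessity directions, also follow \cite{hmpsw2026}, as does the boosting step for countable label spaces.

\paragraph{Shattered sets and fingerprints.}
Counting shattered sets goes back to Pajor's proof of the Sauer--Shelah lemma \cite{pajor1985}. Alon et al.~\cite{alon2021} used such a count to disambiguate partial concept classes, and \cite{hmpsw2026} extended it to label sets. The small set that we select plays the role of a fingerprint in the container method \cite{bms2015,st2015}. Selecting it by an extremal condition is a familiar device, used for instance to pass to a spread link in work on sunflowers \cite{alwz2021}. The screening test is an $\eps$-net condition \cite{hw1987}, and placing the test input among the training inputs goes back to \cite{hlw1994}.

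\paragraph{Helly-type theorems.}
Lemma~\ref{lem:rotation} is an approximate Helly theorem for combinatorial boxes under the Hamming distance. Adiprasito et al.~\cite{abmt2020} proved a dimension-free Helly theorem for convex sets, and Alon, Jin and Sudakov \cite{ajs2024} determined the Helly number of Hamming balls. Repeatedly correcting a point against its worst constraint is a standard strategy, but we do not know an earlier source for the cyclic update or its analysis.

\paragraph{Learning from demonstrations.}
Joshi et al.~\cite{joshi2026} gave bounds for finite classes that are logarithmic in the size of the class. Pour, Mansouri and Ben-David \cite{pour2026} characterized the optimal online mistake bound and derived PAC bounds from it.

\section{Technical Overview}\label{sec:overview}

Fix a pool of $n$ inputs that includes the test input. The \emph{conflict set} of $\ell+1$ hypotheses is the set of positions at which they have no common label. The learner needs a family of candidates that contains the target and has only small conflict sets. It then needs one labeling that is nearly correct for the entire family.

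\subsection{Making Conflict Sets Small}

Suppose that demonstrations are revealed on a random half $J$ of the pool. The conflict sets of consistent hypotheses avoid $J$. One would like to conclude by a union bound that they are small, but there may be far too many conflict sets for that.

We show that every conflict set is a union of $\ell+1$ pieces, one for each hypothesis, and that each hypothesis has few possible pieces. The union bound then applies to the pieces of the target. So the learner can safely discard every hypothesis that has a large piece avoiding $J$.

To find the pieces, we fix a few values of the intersection, chosen so that fixing one more would destroy few of the products that are still shattered. At a conflict position this cannot also hold for a subset of each of the $\ell+1$ label sets. Otherwise more than half of the shattered products would omit that position and more than half would use it.

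\subsection{Satisfying All Candidates at Once}

Suppose that all conflict sets have density at most $\theta$. One could intersect $r$ greedily chosen candidates and predict from the result. Another candidate then objects on an $O(\ell/r)$ fraction of the positions, but the intersection may be empty on an $r^\ell\theta$ fraction. This gives error of order $\theta^{1/(\ell+1)}$, which has the wrong exponent.

Instead, we never give up on a position. We cycle through the labels of one fixed candidate, and move to the next label whenever the currently worst candidate objects. Each full cycle exhibits a conflict, so $r$ rounds produce only $O_\ell((1+r^\ell\theta)n)$ objections \emph{in total}. Averaging over the rounds gains a factor $r$ and gives error $O_\ell(\theta^{1/\ell})$.

\section{Conclusion}\label{sec:conclusion}

Learning from demonstrations comes down to two facts about conflict sets. They split into pieces that each hypothesis can check by itself, and when they are small, a greedy procedure nearly satisfies all hypotheses. The logarithms in the rate remain to be understood.

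\begin{itemize}
\item[$\star$] \emph{Logarithms in the accuracy.} For fixed $k$, $\ell\ge2$ and $\delta$, do $O((d+1)\eps^{-\ell})$ demonstrations always suffice? Both factors $\log(1/\eps)$ in \eqref{eq:rate} come from counting pieces. A squared logarithm is unavoidable in the related problem of covering partial binary classes \cite{ahmw2026}, so a positive answer may need a different method.
\end{itemize}

\section*{AI Statement}
The arguments and the text of this paper were produced by Claude (Anthropic), building on the work credited above.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and $\log$ is the natural logarithm. Ties between labels are resolved by a fixed enumeration of $\Y$. For an integer $D\ge1$, the number of multisets of at most $D$ elements from a set of size at most $N$ is at most
\begin{equation}\label{eq:count}
\binom{N+D}{D}\le\Bigl(e+\frac{eN}{D}\Bigr)^{D}.
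\end{equation}

A \emph{pool} is a sequence $S=(x_1,\ldots,x_n)$ of inputs, possibly with repetitions. A \emph{pattern} is an element of $\cA^n$. For a class $\cG$, let $\cG|_S$ be the set of patterns $(h(x_1),\ldots,h(x_n))$ of those $h\in\cG$ that are defined throughout $S$.

\begin{definition}[Dimensions \cite{hmpsw2026}]
Let $S$ consist of $n\ge1$ distinct inputs.
\begin{itemize}
\item[--] $S$ is \emph{product-shattered} by $\cG$ if $\cG|_S$ contains a product $\cB_1\times\cdots\times\cB_n$ of finite nonempty families $\cB_i\subseteq\cA$, each with empty intersection.
\item[--] A \emph{DS witness} on $S$ is a finite nonempty $V\subseteq\cG|_S$ such that, for all $v\in V$ and $i\in[n]$, no label lies in the $i$th set of every member of $V$ that equals $v$ off coordinate $i$.
\end{itemize}
The suprema of the possible values of $n$ are $\dN(\cG)$ and $\dDS(\cG)$, respectively, with $\sup\emptyset=0$.
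\end{definition}

For $f\in\Y^n$ and patterns $v,v^0,\ldots,v^\ell$, define the \emph{error set} and the \emph{conflict set}
\[
\err(f,v)=\{i:f_i\notin v_i\},
\qquad
C(v^0,\ldots,v^\ell)=\{i:v^0_i\cap\cdots\cap v^\ell_i=\emptyset\}.
\]
Tuples $v^0,\ldots,v^\ell$ may always contain repetitions.

\begin{definition}[Splitting]
A set $V$ of patterns is \emph{$B$-splittable} if each $v\in V$ can be given a family $\cE_v$ of at most $B$ subsets of $[n]$, its \emph{pieces}, such that for all $v^0,\ldots,v^\ell\in V$,
\[
C(v^0,\ldots,v^\ell)=E_0\cup\cdots\cup E_\ell
\qquad\text{for some }E_0\in\cE_{v^0},\ \ldots,\ E_\ell\in\cE_{v^\ell}.
\]
\end{definition}

\section{Two Lemmas on Conflict Sets}\label{sec:lemmas}

\subsection{Small Conflict Sets Give a Common Prediction}

The first lemma needs no finiteness assumption on $\Y$ or on the set of patterns.

\begin{lemma}[Rotation]\label{lem:rotation}
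Let $\theta>0$, and let $V\subseteq\cA^n$ be nonempty with $|C(v^0,\ldots,v^\ell)|\le\theta n$ for all $v^0,\ldots,v^\ell\in V$. Then some $f\in\Y^n$ satisfies $|\err(f,v)|\le\ell\,\theta^{1/\ell}n$ for every $v\in V$.
\end{lemma}

\begin{proof}
Fix $v^0\in V$, arrange each set $v^0_i$ in a cycle, and start from any $f$ with $f_i\in v^0_i$ for all $i$. Perform $r=\lceil\theta^{-1/\ell}\rceil$ rounds. In round $t$, choose $v^t\in V$ maximizing $|\err(f,v^t)|$, and at every $i\in\err(f,v^t)$ \emph{move} $f_i$ one step along its cycle. (A step along a cycle of length one also counts as a move.) It suffices to find a round with at most $\ell\theta^{1/\ell}n$ moves, since we can take the vector $f$ at the start of that round.

Divide the moves at each position $i$ into groups of $\ell$ successive moves, with at most $\ell-1$ left over. Suppose that a group occurs in rounds $t_1<\cdots<t_\ell$. Since $|v^0_i|\le\ell$, the group moves away from every label of $v^0_i$, so each of these labels is missing from one of $v^{t_1}_i,\ldots,v^{t_\ell}_i$. Thus $i\in C(v^0,v^{t_1},\ldots,v^{t_\ell})$. It follows that each $\ell$-set of rounds forms a group at no more than $\theta n$ positions. The average number of moves per round is therefore at most
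\[
\frac1r\Bigl((\ell-1)n+\ell\binom r\ell\theta n\Bigr)
=\Bigl(\frac{\ell-1}{r}+\binom{r-1}{\ell-1}\theta\Bigr)n
\le\ell\,\theta^{1/\ell}n,
\]
where the last step uses $r-1\le\theta^{-1/\ell}\le r$.
\end{proof}

\subsection{Conflict Sets Split}

The second lemma is the only place where the upper bound uses the dimension.

\begin{lemma}[Splitting]\label{lem:split}
Let $k=|\Y|<\infty$ and $\Gamma=k^{\ell(\ell+1)}$. Let $n,d,D$ be positive integers with
\[
\dN(\cI)\le d
\qquad\text{and}\qquad
D\ge(2\ell+3)\,d\log\Bigl(e+\frac{e\Gamma n}{d}\Bigr).
\]
Then $\cH|_S$ is $\binom{2^\ell n+D}{D}$-splittable for every pool $S=(x_1,\ldots,x_n)$.
\end{lemma}

\begin{proof}
Call $s\subseteq[n]\times\cA$ \emph{realizable} if there are $v^0,\ldots,v^\ell\in\cH|_S$ with $A=\bigcap_av^a_i$ for all $(i,A)\in s$. An \emph{obstruction} is a pair $(i,\cB)$, where $i\in[n]$ and $\cB\subseteq\cA$ is a nonempty family of at most $\ell+1$ sets with empty intersection. Since $|\cA|\le k^\ell$, there are at most $\Gamma n$ obstructions.

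Say that $s$ \emph{shatters} a set $Q$ of obstructions if $s\cup u$ is realizable whenever $u$ arises from $Q$ by replacing each $(i,\cB)$ with some $(i,A)$, $A\in\cB$. Let $\cQ(s)$ be the collection of all $Q$ shattered by $s$. It can only shrink as $s$ grows, and it contains $\emptyset$ if $s$ is realizable.

Let $Q\in\cQ(\emptyset)$. Every obstruction offers at least two different sets, while a realizable set never assigns different sets to the same input. Hence the obstructions in $Q$ lie at distinct inputs $x_i$. These inputs are product-shattered by $\cI$, so $|Q|\le d$. With $\rho=1-1/(2\ell+3)$, inequality \eqref{eq:count} gives
\begin{equation}\label{eq:cubes}
|\cQ(\emptyset)|\le(e+e\Gamma n/d)^d\le e^{D/(2\ell+3)}\le\rho^{-D}.
\end{equation}

\paragraph{The pieces.}
Call $(i,A)\in[n]\times\cA$ \emph{heavy} for $s$ if $|\cQ(s\cup\{(i,A)\})|\ge\rho\,|\cQ(s)|$, and put
\[
E(s,v)=\{i\in[n]:\text{no pair $(i,A)$ with $A\subseteq v_i$ is heavy for $s$}\}.
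\]
Let $\cE_v$ consist of the sets $E(s,v)$, where $s$ ranges over the sets of at most $D$ pairs $(i,A)$ with $A\subseteq v_i$. There are at most $2^\ell n$ such pairs, so $|\cE_v|\le\binom{2^\ell n+D}{D}$.

\paragraph{Choosing $s$.}
Let $v^0,\ldots,v^\ell\in\cH|_S$ have conflict set $C$, and consider the realizable set $g=\{(i,\bigcap_av^a_i):i\notin C\}$. Choose
\[
s\subseteq g\quad\text{minimizing}\quad\rho^{-|s|}\,|\cQ(s)|.
\]
Comparing $s$ with $\emptyset$, and using $|\cQ(s)|\ge1$ and \eqref{eq:cubes}, gives $|s|\le D$. Hence $E(s,v^a)\in\cE_{v^a}$ for every $a$. Comparing $s$ with its one-element extensions inside $g$ shows that every pair in $g\setminus s$ is heavy for $s$, and the pairs in $s$ are trivially heavy. Hence $E(s,v^a)\subseteq C$ for every $a$.

\paragraph{The pieces cover $C$.}
Suppose that $i\in C$ lies in none of the sets $E(s,v^a)$. Then there are heavy pairs $(i,A_a)$ with $A_a\subseteq v^a_i$ for $a=0,\ldots,\ell$. With $\cB=\{A_0,\ldots,A_\ell\}$, the pair $(i,\cB)$ is an obstruction. By a union bound, the subcollection $\cR=\bigcap_a\cQ(s\cup\{(i,A_a)\})$ of $\cQ(s)$ satisfies
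\[
|\cR|\ge\Bigl(1-\frac{\ell+1}{2\ell+3}\Bigr)|\cQ(s)|>\frac12\,|\cQ(s)|.
\]
No $Q\in\cR$ contains $(i,\cB)$, because a realizable set containing $(i,A_0)$ assigns no other set to $i$. On the other hand, the definition of $\cR$ shows that $s$ shatters $Q\cup\{(i,\cB)\}$ for every $Q\in\cR$. Thus $|\cQ(s)|\ge2|\cR|$, a contradiction.
\end{proof}

\section{From Splitting to Learning}\label{sec:learner}

We now screen the candidates by their pieces and apply Lemma~\ref{lem:rotation} to the survivors. In this section $\Y$ may be infinite. For $\eps\in(0,1)$ put
\[
\kappa=\Bigl(\frac{\eps}{72\,\ell(\ell+1)^2}\Bigr)^{\ell}.
\]

\begin{proposition}\label{prop:learner}
Let $n\ge2$ be even and $n\le B\le2^{\kappa n}$. If $\cH|_S$ is $B$-splittable for every $S\in\X^n$, then $\mone_\cH(\eps,\delta)=O_\ell(n\log(2/\delta))$.
\end{proposition}

\begin{proof}
Fix the families $\cE_v$ for every pool in advance. We first bound the expected error of a learner with $n-1$ demonstrations, and then boost its confidence.

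\paragraph{The learner.}
Given a test input, shuffle it together with the $n-1$ training inputs by a uniformly random permutation, drawn once from the learner's seed. Let $S=(x_1,\ldots,x_n)$ be the resulting pool. Let $J\subseteq[n]$ be the set of positions taken by the first $n/2$ training examples, and let $(y_i)_{i\in J}$ be their labels. Define
\[
V=\bigl\{v\in\cH|_S:\ y_i\in v_i\text{ for all }i\in J,\text{ and $J$ meets every }E\in\cE_v\text{ with }|E|>2\kappa n\bigr\}.
\]
Any $\ell+1$ members of $V$ share the label $y_i$ at each $i\in J$. Their conflict set therefore avoids $J$, and so does each of its $\ell+1$ pieces. Hence it has at most $2(\ell+1)\kappa n$ elements. Since $(2\ell+2)^{1/\ell}\le4$, Lemma~\ref{lem:rotation} gives $f\in\Y^n$ with
\[
|\err(f,v)|\le4\ell\kappa^{1/\ell}n\qquad(v\in V).
\]
(If $V=\emptyset$, any $f$ will do.) The learner selects such an $f$ as a function of $(S,J,(y_i)_{i\in J})$ alone, and predicts its entry at the test position.

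\paragraph{Expected error.}
For the analysis, draw a demonstration for the test input too. The $n$ examples are i.i.d., so the shuffled sequence is independent of the permutation. Condition on the shuffled sequence, and let $v^\star\in\cH|_S$ be the pattern of the target. Now $J$ is a uniform $(n/2)$-subset of $[n]$, and given $J$, the test position is uniform on its complement.

A fixed set $E$ avoids $J$ with probability at most $2^{-|E|}$. Since $v^\star$ accepts all demonstrations,
\[
\Pr[v^\star\notin V]\le B\,2^{-2\kappa n}\le1/B\le1/n\le\kappa,
\]
where the last step uses $2^{\kappa n}\ge2$. When $v^\star\in V$, the prediction is wrong with probability at most $|\err(f,v^\star)|/(n/2)\le8\ell\kappa^{1/\ell}$. With $p=1/(\ell+1)$, the expected error is thus at most $9\ell\kappa^{1/\ell}=p^2\eps/8$.

\paragraph{Confidence.}
Take the plurality vote of $b=\lceil8p^{-2}\log(1/\delta)\rceil$ independent runs. Call a run \emph{bad} if its error exceeds $p\eps/2$. By Markov's inequality this has probability at most $p/4$. By Hoeffding's inequality, fewer than $pb/2$ runs are bad, except with probability $e^{-p^2b/8}\le\delta$. Assume that this is the case.

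A wrong plurality label has at least as many votes as each of the at most $\ell$ correct labels. So wherever the vote is wrong, at least $pb$ runs are wrong, and more than $pb/2$ of these are not bad. By Markov's inequality over the test input, the vote has error at most $b(p\eps/2)/(pb/2)=\eps$.
\end{proof}

\section{Demonstrations with Finitely Many Labels}\label{sec:finite}

It remains to choose the pool size and to close the cycle of implications.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\textbf{(iii)$\Rightarrow$(i), and the rate.}
Choose the least positive even integer $w$, and then the least positive integer $t$, such that
\[
\log_2(e+e2^\ell w)\le\kappa w
\qquad\text{and}\qquad
(2\ell+3)\log(e+e\Gamma wt)\le t.
\]
Then $w=O_\ell(\eps^{-\ell}\log(2/\eps))$ and $t=O_\ell(\log(kw))=O_\ell(\log(2k/\eps))$. Put $D=t(d+1)$ and $n=wD$. By Lemma~\ref{lem:split} with $d+1$ in place of $d$, every $\cH|_S$ with $S\in\X^n$ is $B$-splittable for $B=\binom{2^\ell n+D}{D}$. By \eqref{eq:count},
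\[
n\le B\le(e+e2^\ell w)^D\le2^{\kappa n}.
\]
Since $n=wt(d+1)$, Proposition~\ref{prop:learner} gives \eqref{eq:rate}.

\paragraph{(i)$\Rightarrow$(ii).}
Let the target be a restriction of $h_0\cap\cdots\cap h_\ell$. Replace each observed set by its first label, and run a demonstration learner for $\cH$ with parameters $\eps/(\ell+1)$ and $\delta/(\ell+1)$. Its input is a valid sample of demonstrations for every $h_a$. With probability at least $1-\delta$, its output therefore has error at most $\eps/(\ell+1)$ against all the $h_a$. A label outside the intersection lies outside some $h_a(x)$, so the error against the target is at most $\eps$.

\paragraph{(ii)$\Rightarrow$(iv).}
Suppose that $\dDS(\cI)=\infty$, and consider any learner with $m$ full-set examples. Take a DS witness $V$ on $n\ge2m$ inputs. Let $P$ be uniform on these inputs, and let the target realize a uniformly random $v\in V$. With probability at least $1/2$, the test input $x_i$ is absent from the sample. In that case, condition on the inputs, the seed, and all coordinates of $v$ but the $i$th. The prediction is now fixed, while $v_i$ is uniform over at most $k^\ell$ sets, one of which omits the prediction. So for some target the expected error is at least $1/(2k^\ell)$. A PAC guarantee with $\eps=\delta=1/(5k^\ell)$ would bound it by $2/(5k^\ell)$, so no $m$ achieves this guarantee.

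\paragraph{(iv)$\Rightarrow$(iii).}
A product of families with empty intersections is a DS witness, so $\dN(\cI)\le\dDS(\cI)$.
\end{proof}

\begin{remark}[Standard Borel instance spaces]\label{rem:borel}
The pieces in Lemma~\ref{lem:split} depend on the pool only through $\cH|_S$. For finite $\Y$, the vector $f$ can thus be chosen as a function of $(\cH|_S,J,(y_i)_{i\in J})$, which takes finitely many values. The learner is then Borel as soon as the sets $\{S:v\in\cH|_S\}$ are. This is among the regularity assumptions of \cite{hmpsw2026}, so the proof of Theorem~\ref{thm:finite} also applies in their standard Borel setting.
\end{remark}

\section{Demonstrations with Countably Many Labels}\label{sec:countable}

Proposition~\ref{prop:learner} already allows infinite $\Y$, so only Lemma~\ref{lem:split} needs a substitute. We obtain one by boosting \cite{fs1997}, stopped early and then corrected as in \cite[Section~13]{hmpsw2026}.

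\begin{proof}[Proof of Theorem~\ref{thm:countable}]
The proof of (i)$\Rightarrow$(ii) did not use finiteness of $\Y$, and (ii) provides a learner with expected error at most $1/(2\ell+2)$. So it suffices to prove the bound. As $\alpha<1/(\ell+1)$, we can fix $\eta>0$ with $\zeta=\frac{\log(1+\eta)}{\ell+1}-\eta\alpha>0$. Let $w\ge2$ be even, put $n=wM$ and $T=\lceil\zeta^{-1}\log w\rceil$, and fix $S\in\X^n$.

\paragraph{The pieces.}
For a multiset $z$ of $M$ pairs $(j,A)\in[n]\times\cA$, train the given learner on the examples $(x_j,A)$ in uniformly random order, and let $\mu_{z,i}$ be the law of its prediction at $x_i$. A \emph{description} consists of $T$ such multisets $z_1,\ldots,z_T$ and a set $z_0$ of at most $M$ pairs with distinct positions. It defines $f\in\Y^n$ as follows. If $(i,A)\in z_0$, then $f_i$ is the first label of $A$. Otherwise $f_i$ is a most probable label of $\bar\mu_i=\frac1T\sum_{t=1}^T\mu_{z_t,i}$.

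Let $\cE_v$ consist of $[n]$ and the sets $\err(f,v)$ for all descriptions whose pairs $(j,A)$ all satisfy $A\subseteq v_j$. Then $|\cE_v|\le B$, where $B=\binom{2^\ell n+M}{M}^{T+2}\ge n$.

\paragraph{Splitting a conflict set.}
Let $v^0,\ldots,v^\ell\in\cH|_S$ have conflict set $C$. If $C=[n]$, use the piece $[n]$. Otherwise put $g_i=\bigcap_av^a_i$ for $i\notin C$, and give each such position weight $1$. The sets $g_i$ are the values of a member of $\cI$. In round $t=1,\ldots,T$, apply the learner's guarantee to the distribution given by the current weights. It yields a multiset $z_t$ of $M$ pairs $(j,g_j)$ for which the weighted mean of $\lambda_t(i)=1-\mu_{z_t,i}(g_i)$ is at most $\alpha$. Multiply the weight of $i$ by $(1+\eta)^{\lambda_t(i)}\le1+\eta\lambda_t(i)$. The final weights sum to at most $ne^{\eta\alpha T}$.

Suppose that the chosen most probable label of $\bar\mu_i$ lies outside $g_i$. Then $\bar\mu_i(\Y\setminus g_i)\ge1/(\ell+1)$, because $|g_i|\le\ell$, so the final weight of $i$ is at least $(1+\eta)^{T/(\ell+1)}$. There are thus at most $ne^{-\zeta T}\le M$ such positions. Let $z_0$ consist of their pairs $(i,g_i)$. The resulting $f$ satisfies $f_i\in g_i$ for every $i\notin C$. Hence $C=\bigcup_a\err(f,v^a)$, and $\err(f,v^a)\in\cE_{v^a}$ for every $a$.

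\paragraph{The rate.}
We have shown that $\cH|_S$ is $B$-splittable. By \eqref{eq:count}, $\log_2B\le(T+2)M\log_2(e+e2^\ell w)$. This is at most $\kappa wM=\kappa n$ for some even $w=O_{\ell,\alpha}(\eps^{-\ell}\log^2(2/\eps))$, and Proposition~\ref{prop:learner} finishes the proof.
\end{proof}

\end{document}
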